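\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tO}{\tilde{O}}

\title{Ruling Sets in the \textsc{Congest} Model: 3-Ruling Sets in\\
$\poly(\log\log n)$ Rounds with $n^{1+o(1)}$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time and message complexity of ruling sets in general graphs. An independent set is a \emph{$\beta$-ruling set} if no node is more than $\beta$ hops away from it. Pai, Pandurangan, Pemmaraju, Riaz, and Robinson (DISC 2017) computed 3-ruling sets in $O(\log n/\log\log n)$ rounds of the \textsc{Congest} model, and later work lowered this to roughly $(\log n)^{1/3}$. They also gave a message-efficient but slow algorithm for 2-ruling sets, and asked how the two measures trade off.

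We give two randomized \textsc{Congest} algorithms. Nodes know $n$ and an upper bound $\Delta\le n$ on the maximum degree, but not the identities of their neighbors. The bounds hold with high probability for every integer $1\le k\le\log n$.
\begin{itemize}
\item \emph{3-ruling sets:} We use $O(k\log\log n+(\log\log n)^6)$ rounds and $\tO(n\Delta^{1/k})$ messages. In particular, $O((\log\log n)^6)$ rounds and $n^{1+o(1)}$ messages suffice simultaneously. This time bound improves exponentially on the best published one, and it is within a polynomial of the $\Omega(\log\log n/\log\log\log n)$ lower bound.
\item \emph{2-ruling sets:} We use $O(\sqrt{k\log\Delta\log\log n}+k(\log\log n)^6)$ rounds and $\tO(n\Delta^{1/k})$ messages. In particular, $O(\sqrt{\log n}\,\log\log n)$ rounds and $n^{1+o(1)}$ messages suffice simultaneously.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{sec:intro}

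Computing a \emph{maximal independent set (MIS)} is the basic example of local symmetry breaking in a network. The algorithms of Luby \cite{Luby} and of Alon, Babai, and Itai \cite{ABI} do this in $O(\log n)$ rounds with high probability (whp).\footnote{That is, with probability at least $1-n^{-a}$ for a constant $a\ge1$. The notation $\tO(\cdot)$ hides a fixed power of $\log n$. In our bounds this power is large, and we have not tried to reduce it.} There is little room to improve them. Khoury and Schild \cite{KS} recently announced a lower bound of $\Omega(\log n/\log\log n)$ rounds, even in the \textsc{Local} model, where message size is unrestricted. Pai et al.~\cite{PPPRR} proved that $\Omega(n^2)$ messages are needed in the worst case if nodes do not initially know their neighbors.

Both costs fall when the problem is relaxed. A \emph{$\beta$-ruling set} is an independent set that has a member within distance $\beta$ of each node, so the case $\beta=1$ is MIS. In the \textsc{Congest} model, where messages have $O(\log n)$ bits, Pai et al.~\cite{PPPRR} computed 2-ruling sets in $O(\log\Delta\cdot(\log n)^{1/2+\varepsilon}+\log n/\log\log n)$ rounds, 3-ruling sets in $O(\log n/\log\log n)$ rounds, and 5-ruling sets in $O(\sqrt{\log n})$ rounds. A separate algorithm of theirs finds a 2-ruling set with $O(n\log^2 n)$ messages, but takes $O(\Delta\log n)$ rounds.

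The time bounds have since been improved. The fastest published algorithms for general graphs sparsify the graph $\beta-1$ times \cite{KP,BKP} and then compute an MIS. This takes $O(\beta\log^{1/\beta}\Delta)+\poly(\log\log n)$ rounds in the \textsc{Local} model \cite{Gha16}; see \cite{BLMU} for a recent account. MIS algorithms with small messages \cite{Gha19,GP,GGR} give the same bound in the \textsc{Congest} model up to $\poly(\log\log n)$ factors. For every constant $\beta$ this is a fixed power of $\log n$ in the worst case. The lower bound of Balliu et al.~\cite{BBKO} is only $\Omega(\log\log n/\log\log\log n)$. We therefore ask: \emph{can an $O(1)$-ruling set be computed in $\poly(\log\log n)$ rounds with small messages, and can the number of messages be kept close to $n$ at the same time?}

We show that both are possible, already for $\beta=3$. The following bounds hold whp on every graph, in the model of Section~\ref{sec:model}, for every integer $1\le k\le\log n$.

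\medskip\noindent
\textbf{1.} \emph{3-ruling sets} (cf.\ Section~\ref{sec:three}). Our main result, Theorem~\ref{thm:three}, computes a 3-ruling set in $O(k\log\log n+(\log\log n)^6)$ rounds with $\tO(n\Delta^{1/k})$ messages. A suitable $k$ gives $O((\log\log n)^6)$ rounds and $n^{1+o(1)}$ messages. Together with \cite{BBKO}, this shows that the randomized \textsc{Congest} round complexity of $\beta$-ruling sets is $(\log\log n)^{\Theta(1)}$ for every constant $\beta\ge3$. The number of messages is within a factor $n^{o(1)}$ of the $\Omega(n)$ lower bound of \cite{PPPRR}. With a larger $k$, the same algorithm matches the $O(\log n/\log\log n)$ rounds of \cite{PPPRR} while sending only $\tO(n)$ messages.

\medskip\noindent
\textbf{2.} \emph{2-ruling sets} (cf.\ Section~\ref{sec:two}). A simpler algorithm computes a 2-ruling set in $O(\sqrt{k\log\Delta\log\log n}+k(\log\log n)^6)$ rounds with $\tO(n\Delta^{1/k})$ messages. For $k=\lceil\log\log n\rceil$ it sends $n^{1+o(1)}$ messages, and its round bound is below both 2-ruling set bounds of \cite{PPPRR} quoted above, for every $\Delta$. The contribution here is the message bound. The running time only matches the best published one up to $\poly(\log\log n)$ factors.

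\subsection{Distributed Computing Model}
\label{sec:model}

The network is an undirected graph $G=(V,E)$ on $n$ nodes with distinct $O(\log n)$-bit IDs. Computation proceeds in synchronous rounds, and all nodes start together. In one round a node may send an $O(\log n)$-bit message over each incident edge. Nodes have private random bits. They know $n$, the parameter $k$, and an upper bound $\Delta\le n$ on the maximum degree; one may always take $\Delta=n$.

As in \cite{PPPRR}, we work in the $KT_0$ model: a node sees its incident edges as numbered ports and does not know where they lead. The \emph{message complexity} is the total number of messages sent. To \emph{broadcast} means to send a message on all ports, which costs a node $v$ exactly $\deg(v)$ messages. At the end, each node must know whether it belongs to the ruling set.

\subsection{Related Work}

Doubly logarithmic running times are known when the distance $\beta$ grows with $n$ or when the graph is restricted. Gfeller and Vicari \cite{GV} repeatedly subsample the graph so that its degree drops polynomially. Each repetition costs one hop, and the result is an $O(\log\log n)$-ruling set. Kothapalli and Pemmaraju \cite{KP} compute 3-ruling sets in $\poly(\log\log n)$ rounds on graphs of bounded arboricity. Baumecker, Maus, and Uitto \cite{BMU} obtain such a bound for 2-ruling sets on trees and graphs of high girth, and Baumecker et al.~\cite{BLMU} do so for low arboricity. The last two papers use the fact that a step of Luby's algorithm covers a node whose surroundings are much larger than the maximum degree. We use this fact too, but we apply it to sets constructed by the algorithm, since neighborhoods in a general graph need not expand.

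Bitton et al.~\cite{BEIK} simulate any \textsc{Local} algorithm with $O(n^{1+\varepsilon})$ messages per round, but their messages are large. Our way of saving messages builds on the \emph{checking sampling} step of \cite{PPPRR}, in which a node inspects a few random neighbors to find out whether it is already covered.

Several other ingredients are borrowed. Joining a sampled cluster when one is nearby is an idea from the spanner construction of Baswana and Sen \cite{BS}. We use the prices from the classical analysis of greedy set cover \cite{Chv}, and the ``Occam's razor'' union bound of Blumer et al.~\cite{BEHW}. Collecting a random sample at one processor is common in models with all-to-all communication; see, e.g., \cite{CKPU}.

\subsection{Technical Overview}

\subsubsection{Time Bounds}

We maintain a set of \emph{hubs} that dominates the nodes still to be covered, which we call \emph{clients}. If the hubs induce a graph of polylogarithmic degree, an MIS of that graph can be found quickly and finishes the job. Suppose instead that they induce degree $s^2$ for a large $s$. Sampling them at rate $1/s$ gives \emph{centers} of induced degree $O(s)$, but a client may now be two hops from the nearest center. Our main technical step recovers this lost hop.

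Color such a client by a center two hops away, and run one step of Luby's algorithm on the centers. A node that sees many colors among its neighbors is then within three hops of a winner. So each remaining client sees only $\tO(s)$ colors. Next, cover each color class by stars, using the greedy set cover algorithm, and make the middle node of each star a new hub. Every client is again adjacent to a hub, but the new hubs could be densely connected.

To control their degree, choose a random leaf of each star as its \emph{representative}. The greedy price bound says that a node is adjacent to only $O(\log n)$ representatives of each color in expectation. Hence the representatives induce degree $\tO(s)$. Run one step of Luby's algorithm on them. If a hub has many neighboring hubs, the representative of one of these wins. The hub is then two hops from a winner and all its clients are three hops from it, so they can be discarded. The surviving hubs induce degree $\tO(s)$. Clients with no center nearby are easier to handle, because their neighbors use few hubs to begin with.

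In the \textsc{Congest} model, a center cannot collect its whole color class. We therefore let a client adopt a center only if the two have many common neighbors. These neighbors provide enough bandwidth to deliver a random sample of the set cover instance in $O(1)$ rounds. The greedy cover of the sample misses some clients, but these induce a graph of much smaller degree and are left to the next phase.

\subsubsection{Message Bounds}

A phase starts with the guarantee that the unfinished nodes induce degree at most $d$, and that their degrees in $G$ sum to at most $2nd$. Only nodes sampled at rate $\tO(f^3/d)$ broadcast, where $f$ is a parameter. So the phase costs $\tO(nf^3)$ messages. It ends with a checking sampling step that restores the guarantee with $d/f^{1/4}$ in place of $d$. The choice of $f$ gives the trade-off.

\section{Message-Efficient Subroutines}
\label{sec:tools}

Degrees, distances, open neighborhoods $N(\cdot)$, and closed neighborhoods $N[\cdot]$ always refer to $G$. The \emph{volume} of a set $X$ is $\vol(X)=\sum_{v\in X}\deg(v)$. We say that $X$ \emph{induces degree at most $\delta$} if $G[X]$ has maximum degree at most $\delta$.

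Let $\ell=\lceil c\ln n\rceil$ for a large constant $c$, and assume that $n$ is sufficiently large. Every random experiment uses fresh coins. Each whp statement about an experiment fails with probability at most $n^{O(1)}e^{-\Omega(\ell)}$, given any history in which the earlier statements hold. The hidden constants do not depend on $c$, so a union bound covers the whole execution. Unless another reason is given, these statements follow from the Chernoff bound in Appendix~\ref{sec:chernoff}. The algorithms follow a fixed schedule determined by $n$, $\Delta$, and $k$.

We use one result as a black box.\footnote{It relies on the shattering property of the algorithm of \cite{Gha16}, for which a corrected proof is given in \cite{DGHMN}. Our own arguments do not use shattering.} We apply it to induced subgraphs, treating all other nodes as isolated, so its failure probability is polynomially small in $n$.

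\begin{theorem}[Corollary 1.5 in \cite{GGR}]
\label{thm:mis}
An MIS of an $n$-node graph with maximum degree at most $\delta$ can be computed whp in $O(\log\delta\cdot\log\log n+(\log\log n)^6)$ rounds of the \textsc{Congest} model.
\end{theorem}

Our algorithms maintain an independent set $I$, a \emph{reserve} $R$ on which Theorem~\ref{thm:mis} will be run later, and a set $U$ of \emph{active} nodes. Initially $I=R=\emptyset$ and $U=V$. A node that leaves $U$ is said to \emph{retire}. It never becomes active again, but it continues to communicate. A node that joins $I$ or $R$ broadcasts this fact, and it and all its neighbors retire. A node is \emph{dominated} if it lies in $N[I]$. Thus every node knows whether it is dominated, and no active node is dominated.

Call a set $X$ \emph{$d$-sparse} if it induces degree at most $d$ and $\vol(X)\le2nd$. Applying the Chernoff bound with the weights $\deg(v)/n\in[0,1]$ gives the following.

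\begin{observation}
\label{obs:vol}
If the nodes of a $d$-sparse set are sampled independently, each with probability at most $p$, then whp the sample has volume $O(n(pd+\ell))$.
\end{observation}

The first subroutine is a step of Luby's algorithm. Let $\delta\ge\ell$, and let $X$ be a set that is disjoint from $N[I\cup R]$ and induces degree at most $\delta$. In $\textsc{Contest}(X,\delta)$, each node of $X$ marks itself with probability $1/(4\delta)$, and the marked nodes broadcast. A marked node with no marked neighbor \emph{wins} and joins $I$.

\begin{lemma}
\label{lem:contest}
If $Y\subseteq X$ is fixed before $\textsc{Contest}(X,\delta)$ and $|Y|\ge\delta\ell^3$, then whp $Y$ contains a winner.
\end{lemma}
\begin{proof}
Generate the marks in two stages. First put each node of $X$ into $X_1$ with probability $\ell/\delta$, and then mark each node of $X_1$ with probability $1/(4\ell)$. Whp $G[X_1]$ has maximum degree less than $2\ell$, and $|Y\cap X_1|\ge\ell^4/2$. A ball of radius 2 in $G[X_1]$ then has at most $4\ell^2$ nodes. So $Y\cap X_1$ contains at least $\ell^2/8$ nodes whose closed neighborhoods in $G[X_1]$ are pairwise disjoint. Given $X_1$, these nodes win independently, each with probability at least $\frac1{4\ell}(1-\frac{2\ell}{4\ell})=\frac1{8\ell}$. The probability that none wins is at most $e^{-\ell/64}$.
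\end{proof}

The second subroutine, $\textsc{Filter}(X,\delta,\theta)$, takes $X$ and $\delta$ as above, with $\delta$ an integer, and a threshold $\theta\ge\ell$. Some nodes of $G$ carry a \emph{label}, which is a node of $X$ fixed in advance. We run $\textsc{Contest}(X,\delta)$, and each labeled node learns whether its label won. (We say how at each use.) If it did, the node broadcasts an \emph{alarm} with probability $\ell/\theta$. Every node that hears an alarm retires.

\begin{lemma}
\label{lem:filter}
Whp the following holds for every node $v$ that is active after $\textsc{Filter}(X,\delta,\theta)$. There is a set of at most $\delta\ell^3$ labels that contains the labels of all but at most $\delta\ell^3\theta$ labeled neighbors of $v$.
\end{lemma}
\begin{proof}
Define the weight of a label as the number of neighbors of $v$ that carry it. Sort the labels by nonincreasing weight and cut the list into blocks of $\mu=\delta\ell^3$ labels; only the last block may be shorter. Let $W_i$ be the total weight of block $i$. By Lemma~\ref{lem:contest}, whp every full block contains a winner. A winner in block $i$ has weight at least $W_{i+1}/\mu$. Hence at least $(W_2+W_3+\cdots)/\mu$ neighbors of $v$ carry a winning label. If this number is at least $\theta$, then whp $v$ hears an alarm. Otherwise the first block is the required set.
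\end{proof}

The third subroutine, $\textsc{Cleanup}(\delta)$, assumes that $U$ is partitioned into at most $\ell$ \emph{batches}, each inducing degree at most $\delta$, where $\delta\ge\ell$. For each batch in turn, it runs \textsc{Contest} with parameter $\delta$ on the members that are still active. Then each active node of positive degree queries $\ell$ ports, drawn uniformly with replacement, and retires if it finds a dominated neighbor. This takes $O(1)$ rounds per batch.

\begin{lemma}
\label{lem:cleanup}
After $\textsc{Cleanup}(\delta)$, whp $U$ is $\delta\ell^4$-sparse. Every node that retires during the call is within distance 2 of $I$.
\end{lemma}
\begin{proof}
The second claim is immediate. For the first, consider a node $w\in V$ that is undominated at the end. By Lemma~\ref{lem:contest}, whp fewer than $\delta\ell^3$ of its neighbors took part in each contest. So $w$ has at most $\delta\ell^4$ active neighbors. This applies to every active $w$, which gives the degree bound.

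A node with more than half of its neighbors dominated survives its queries with probability at most $2^{-\ell}$. So whp $\vol(U)$ is at most twice the number of adjacent pairs $(v,w)$ with $v$ active and $w$ undominated. Counting by $w$, there are at most $n\delta\ell^4$ such pairs.
\end{proof}

\section{A Time- and Message-Efficient Algorithm for 3-Ruling Set}
\label{sec:three}

In this section we reduce the 3-ruling set problem to a single MIS computation on a graph of polylogarithmic degree. The reduction takes $O((k+\log\log n)\log\log n)$ rounds and $\tO(n\Delta^{1/k})$ messages.

\subsection{The Algorithm}

Algorithm~\ref{alg:main} runs in phases. We will show that $U$ is $d$-sparse at the start of each phase.

\begin{algorithm}[H]
\caption{\textsc{3-RulingSet}$(G,k)$}
\label{alg:main}
\begin{enumerate}[itemsep=2pt,leftmargin=2em]
\item Set $d\leftarrow\Delta$ and $\Phi\leftarrow\max\{\ell^{44},\Delta^{1/(3k)}\}$.
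\item While $d\ge\ell^{396}$: set $f\leftarrow\min\{d^{1/9},\Phi\}$, run $\textsc{Phase}(d,f)$, and set $d\leftarrow d/f^{1/4}$.
\item All active nodes join $R$.
\item Compute an MIS $M$ of $G[R]$ by Theorem~\ref{thm:mis}, and return $I\cup M$.
\end{enumerate}
\end{algorithm}

In every phase we have $\ell^{44}\le f\le d^{1/9}$. We write $V_0$ for the set of nodes that are active when the phase starts, and we put
\[
\tau=\frac{d}{f^2},\qquad \theta=\frac{d}{f^3},\qquad d_1=\frac{\ell^7d}{\sqrt f}.
\]
All three are at least $\ell$.

During a phase, some nodes of $V_0$ are \emph{hubs}. A hub need not be active. Every active node is either \emph{parked} or the \emph{client} of exactly one adjacent hub. A client that retires or is parked stops being a client. The nodes parked in one execution of a step form a batch. To \emph{prune} means the following: each hub $y$ queries all its neighbors, and if $N[y]$ contains a dominated node, then $y$ stops being a hub and tells all its neighbors to retire.

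\begin{algorithm}[H]
\caption{$\textsc{Phase}(d,f)$}
\label{alg:phase}
\begin{enumerate}[itemsep=2pt,leftmargin=2em]
\item Each node of $V_0$ becomes a hub with probability $f/d$, and the hubs broadcast. Each node of $V_0$ with an adjacent hub becomes the client of one. The others are parked.
\item Set $s\leftarrow\lceil\sqrt{2f}\,\rceil$.
\item While $s\ge\ell^{17}$: run $\textsc{NewHubs}(s)$, and set $s\leftarrow\lceil\sqrt{2s\ell^8}\,\rceil$.
\item All hubs join $R$. (So all clients retire.)
\item Run $\textsc{Cleanup}(d_1)$ on the batches of parked nodes.
\end{enumerate}
\end{algorithm}

The main work is done by Algorithm~\ref{alg:hubs}, which replaces the hubs by a set of much smaller induced degree.

\begin{algorithm}[H]
\caption{$\textsc{NewHubs}(s)$}
\label{alg:hubs}
\begin{enumerate}[itemsep=4pt,leftmargin=2em]
\item \emph{(Filter by hubs.)} Let $J$ be the set of hubs. Label each client with its hub, and run $\textsc{Filter}(J,s^2,\theta)$. A client hears directly whether its hub won. Then prune. For each remaining hub $y$, let $K(y)$ be its set of clients at this moment. These sets stay fixed for the rest of the call.

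\item \emph{(Choose colors.)} Each hub becomes a \emph{center} with probability $1/s$, and the centers broadcast. Let $Z$ be the set of centers. For $z\in Z$, each node of $K(z)$ becomes a \emph{beacon} with probability $\ell/\tau$, and if so broadcasts the ID of $z$. A client that hears some center at least $2\ell$ times is \emph{high} and takes one such center as its \emph{color}. All other clients are \emph{low}.

\item \emph{(Filter by colors.)} Label each high client with its color, and run $\textsc{Filter}(Z,2s,\theta)$. The beacons of a winning center broadcast that it won. For $z\in Z$, let $C_z$ be the set of remaining high clients of color $z$.

\item \emph{(Hubs for high clients.)}
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Each node of $V_0$ joins a set $S$ with probability $1/\theta$. Each node of $S$ broadcasts its ID and, if it is a high client, its color.
\item For $z\in Z$, each $x\in K(z)$ queries a uniformly random neighbor $u\in S\cap C_z$, if it has one. The node $u$ answers each query with an independent, uniformly random $y\in N(u)\cap S$. Then $x$ sends the pair of IDs $(u,y)$ to $z$.
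\item Using the pairs it received, $z$ covers $S\cap C_z$ greedily. That is, it repeatedly picks a node $y\in S$ adjacent to the largest number of uncovered nodes of $S\cap C_z$. These newly covered nodes form the \emph{star} of $y$. Let $J_z$ be the set of picked nodes.
\item For each $y\in J_z$, the center chooses a uniformly random node $u$ of its star as a \emph{high representative} of $y$. It notifies $u$ through a node that delivered $(u,y)$, and $u$ notifies $y$.
\item The nodes of $\bigcup_zJ_z$ broadcast. Each high client adjacent to one of them takes such a node as its new hub. The other high clients are parked.
\end{enumerate}

\item \emph{(Hubs for low clients.)} Each low client \emph{volunteers} to its hub with probability $f/d$. A hub with a volunteer is \emph{retained}. It broadcasts this and names one volunteer as its \emph{low representative}. Low clients whose hub is not retained are parked.

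\item \emph{(Thin out the hubs.)} From now on, the hubs are the retained hubs and the nodes of $\bigcup_zJ_z$. Run \textsc{Contest} with parameter $s\ell^5$ on the high representatives, and then on the low representatives that are still undominated. Prune.
\end{enumerate}
\end{algorithm}

Each step of \textsc{NewHubs} takes $O(1)$ rounds in the \textsc{Congest} model. In particular, there is no congestion in Step 4. The sets $K(z)$ are disjoint, and each of their members makes one query and delivers one pair over its own edge to $z$. A node can be picked by several centers and so have several representatives, but each representative belongs to only one hub and is adjacent to it.

\subsection{Analysis of Algorithm \textsc{3-RulingSet}}

Fix a phase in which $V_0$ is $d$-sparse. In Lemmas~\ref{lem:colors}--\ref{lem:hubs} we consider one call $\textsc{NewHubs}(s)$ with $\ell^{17}\le s\le2\sqrt f$, and we assume the following at the start of the call:
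\begin{equation}
\label{eq:inv}
\text{the hubs are undominated nodes of $V_0$ and induce degree at most $s^2$.}
\end{equation}
No node of $V_0$ lies in $N[R]$ during the call, because $R$ has not changed since the phase began. Put $m=2s\ell^3$. The first lemma says that, apart from a few exceptions, the neighbors of a client use few hubs or few colors.

\begin{lemma}
\label{lem:colors}
After Step 3, the following statements hold whp.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item Every node of $C_z$ has more than $\tau$ neighbors in $K(z)$.
\item For every low client $v$, some set of at most $s\ell$ hubs contains the hubs of all but at most $20\ell^3d/f$ clients adjacent to $v$.
\item For every high client $v$, some set of at most $m$ colors contains the colors of all but at most $m\theta$ high clients adjacent to $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Step 2, whp a client $v$ hears a center $z$ fewer than $2\ell$ times if $|N(v)\cap K(z)|\le\tau$, and more than $2\ell$ times if $|N(v)\cap K(z)|\ge4\tau$. The first statement gives (a).

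Call a hub $y$ \emph{popular} at $v$ if $|N(v)\cap K(y)|\ge4\tau$. This is determined before the centers are drawn. If at least $s\ell$ hubs are popular at $v$, then whp one of them becomes a center, and $v$ is high. So a low client $v$ has fewer than $s\ell$ popular hubs. By Lemma~\ref{lem:filter} applied to Step 1, all but $s^2\ell^3\theta$ of the clients adjacent to $v$ use one of at most $s^2\ell^3$ hubs. Hence the number of adjacent clients whose hub is not popular at $v$ is at most
\[
s^2\ell^3(4\tau+\theta)\le4f\ell^3\cdot5\tau=20\ell^3d/f .
\]
This proves (b).

The centers are undominated because of the pruning in Step 1. By \eqref{eq:inv}, whp they induce degree at most $2s$. So Lemma~\ref{lem:filter} applies to Step 3 and gives (c).
\end{proof}

For each client, fix one set as in (b) or (c), and call the adjacent clients that this statement leaves out \emph{exceptional}. These choices, and the sets $C_z$, do not depend on the coins of Steps 4--6. Next we show that every center receives its whole sampled instance, and that the instance has a small solution.

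\begin{lemma}
\label{lem:gather}
Whp the following statements hold for every center $z$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item The center receives every pair $(u,y)$ with $u\in S\cap C_z$ and $y\in N(u)\cap S$.
\item There is a set $Y_z\subseteq S$ with $|Y_z|\le2\ell f^2$ and $C_z\subseteq N(Y_z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $d/\theta=f^3$, whp each node of $V_0$ has at most $2f^3$ neighbors in $S$. Fix such an $S$ and a pair $(u,y)$. By Lemma~\ref{lem:colors}(a), $u$ has more than $\tau$ neighbors in $K(z)$. Each of them independently delivers $(u,y)$ with probability at least $1/(4f^6)$. The expected number of deliveries is at least $d/(4f^8)\ge f/4\ge\ell$, which proves (a).

For (b), and only for the analysis, keep each node of $S\cap K(z)$ with probability $\ell/f$, and call the result $Y_z$. Then $Y_z$ is a sample of $K(z)$ at rate $\ell/(f\theta)=\ell/\tau$. Since $|K(z)|\le d$, whp $|Y_z|\le2\ell d/\tau=2\ell f^2$. By Lemma~\ref{lem:colors}(a), whp each node of $C_z$ has a neighbor in $Y_z$.
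\end{proof}

Thus Step 4(c) runs the greedy algorithm on the true instance, and its stars partition $S\cap C_z$. Give a node $u\in S\cap C_z$ the \emph{price} $\pi(u)=1/j$, where $j$ is the size of the star containing it. The prices of color $z$ sum to $|J_z|$, and $\pi(u)$ is the probability that $u$ becomes a representative. The standard greedy bound \cite{Chv} states that
\begin{equation}
\label{eq:price}
\sum_{u\in N(w)\cap S\cap C_z}\pi(u)\;\le\;1+\ln n\;\le\;\ell\qquad\text{for every } w\in S .
\end{equation}
To see this, list the $t$ nodes of $N(w)\cap S\cap C_z$ in the order in which they are covered. Just before the $i$th one is covered, picking $w$ would cover at least $t-i+1$ new nodes. So the $i$th price is at most $1/(t-i+1)$.

We use \eqref{eq:price} twice, first for the parked nodes and then for the representatives.

\begin{lemma}
\label{lem:parked}
Whp each of the two batches parked in Steps 4 and 5 induces degree at most $d_1$.
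\end{lemma}
\begin{proof}
Summing \eqref{eq:price} over $w\in Y_z$ gives $|J_z|\le b$, where $b=2\ell^2f^2$. Consider any fixed set $Y\subseteq V$ with $|Y|\le b$ and $|C_z\setminus N(Y)|\ge b\ell\theta$. The probability that $S$ misses $C_z\setminus N(Y)$ is at most $e^{-b\ell}$. There are at most $(n+1)^b$ such sets $Y$, so whp $S$ meets $C_z\setminus N(Y)$ for all of them. But $S$ does not meet $C_z\setminus N(J_z)$. Hence fewer than $b\ell\theta=2\ell^3d/f$ nodes of $C_z$ are parked. By Lemma~\ref{lem:colors}(c), the batch of Step 4 induces degree at most
\[
m\left(\frac{2\ell^3d}{f}+\theta\right)\le\frac{6s\ell^6d}{f}\le\frac{12\ell^6d}{\sqrt f}\le d_1 .
\]

In Step 5, whp every hub with at least $\ell d/f$ low clients is retained. By Lemma~\ref{lem:colors}(b), the batch of Step 5 induces degree at most $s\ell\cdot\ell d/f+20\ell^3d/f\le d_1$.
\end{proof}

\begin{lemma}
\label{lem:reps}
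Whp the high representatives induce degree at most $s\ell^5$, and so do the low representatives.
\end{lemma}
\begin{proof}
A high client has at most $m\theta$ exceptional neighbors, so whp at most $2m$ of them lie in $S$. Fix $S$ and the stars, and let $w\in S$ be a high client. The number of high representatives adjacent to $w$ is a sum of independent indicators, one for each star. Its mean is the total price of the high clients in $N(w)\cap S$. By \eqref{eq:price}, each of the at most $m$ colors of Lemma~\ref{lem:colors}(c) contributes at most $\ell$. The exceptional neighbors contribute at most $2m$. So the mean is at most $2m\ell$, and whp the number is at most $4m\ell=8s\ell^4\le s\ell^5$.

A low client has at most $20\ell^3d/f$ exceptional neighbors, and whp at most $40\ell^3$ of them volunteer. Its other adjacent clients use at most $s\ell$ hubs, each of which has at most one low representative. So it is adjacent to at most $s\ell+40\ell^3\le s\ell^5$ low representatives.
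\end{proof}

The next lemma transfers this degree bound from the representatives to the hubs.

\begin{lemma}
\label{lem:hubs}
After Step 6, the hubs are undominated nodes of $V_0$, and every client is adjacent to its hub. Whp the hubs induce degree at most $2s\ell^8$.
\end{lemma}
\begin{proof}
Steps 4 and 5 give every client an adjacent hub in $V_0$ or park it. Pruning removes all dominated hubs, and the clients of a removed hub retire. This proves the first sentence.

The representatives are active when Step 6 starts. By Lemma~\ref{lem:reps}, both contests therefore meet the conditions of Lemma~\ref{lem:contest}. Fix a hub $y$ and one of the two contests. Let $Y$ be the set of participants in this contest that represent a hub adjacent to $y$. This set is determined before the contest. If $|Y|\ge s\ell^8$, then whp some node of $Y$ wins. The hub that it represents becomes dominated, and so $y$ is pruned. Hence, if $y$ survives, then $|Y|<s\ell^8$ in both contests.

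A hub that survives has no dominated neighbor at the end, so each of its representatives took part in a contest. Every hub has a representative, and different hubs have different representatives. Thus a surviving hub is adjacent to fewer than $2s\ell^8$ surviving hubs.
\end{proof}

We can now analyze a whole phase.

\begin{lemma}
\label{lem:phase}
Let $U$ be $d$-sparse and let $\ell^{44}\le f\le d^{1/9}$. Then $\textsc{Phase}(d,f)$ takes $O(\log\log_\ell f)$ rounds, and whp the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item The nodes that join $R$ are undominated when they join, and they induce degree at most $\ell^{34}$.
\item At the end, $U$ is $(d/f^{1/4})$-sparse.
\item Every node that retires is within distance 3 of $I$ or lies in $N[R]$.
\item The phase uses $\tO(nf^3)$ messages.
\end{enumerate}
\end{lemma}
\begin{proof}
The initial hubs are active, and whp they induce degree at most $2f\le s^2$. So \eqref{eq:inv} holds initially, with $s\le2\sqrt f$. By Lemma~\ref{lem:hubs} and the update of $s$, it holds after every iteration. For $s\ge\ell^{17}$ the new value of $s$ is at most $2\ell^4\sqrt s\le s^{3/4}$. Hence there are $O(\log\log_\ell f)$ iterations, and the number of batches has the same order; in particular, it is at most $\ell$. This gives the round bound. The loop ends with $s<\ell^{17}$, so \eqref{eq:inv} gives (a).

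Whp every node parked in the first step of the phase has fewer than $\ell d/f\le d_1$ neighbors in $V_0$. All other batches are covered by Lemma~\ref{lem:parked}. When \textsc{Cleanup} starts, every active node is parked. By Lemma~\ref{lem:cleanup}, $U$ ends up $d_1\ell^4$-sparse. Since $f^{1/4}\ge\ell^{11}$, we have $d_1\ell^4=\ell^{11}d/\sqrt f\le d/f^{1/4}$, which gives (b).

For (c), consider a node outside $N[I\cup R]$ that retires. There are three possible reasons. If it hears an alarm, then the sender is within distance 2 of its own label, and that label is in $I$. If a neighboring hub is pruned, then that hub is within distance 2 of $I$. If it retires in \textsc{Cleanup}, then it is itself within distance 2 of $I$.

For (d), every node that broadcasts belongs to one of the following samples: the initial hubs, the senders of alarms, the beacons, a set $S$, the volunteers, or the nodes marked in \textsc{Cleanup}. Note that these include all hubs, centers, and representatives. There are $O(\ell)$ such samples. Each is drawn from a subset of $V_0$ at rate at most $\ell f^3/d$, so by Observation~\ref{obs:vol} each has volume $O(n\ell f^3)$. Apart from broadcasts and replies, a node sends $O(\ell)$ messages per round. Each reply can be charged to its query. Thus every round uses $\tO(nf^3)$ messages.
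\end{proof}

\begin{theorem}
\label{thm:three}
For every integer $1\le k\le\log n$, Algorithm \textsc{3-RulingSet} whp computes a 3-ruling set in the $KT_0$ \textsc{Congest} model of Section~\ref{sec:model}, using $O(k\log\log n+(\log\log n)^6)$ rounds and $\tO(n\Delta^{1/k})$ messages.
\end{theorem}
\begin{proof}
The set $V$ is $\Delta$-sparse. By induction, Lemma~\ref{lem:phase} applies to every phase, and $U$ is $\ell^{396}$-sparse when the loop ends.

Nodes join $R$ only while they are undominated, and contests involve no node of $N[I\cup R]$. So $I$ is independent and has no edge to $R$, and therefore $I\cup M$ is independent. Every node eventually retires. By Lemma~\ref{lem:phase}(c), it is within distance 3 of $I$ or lies in $N[R]$. In the latter case it is within distance 2 of $M$. Thus $I\cup M$ is a 3-ruling set.

A phase with $f=\Phi$ divides $d$ by at least $\Delta^{1/(12k)}$, so there are at most $12k$ such phases. Any other phase replaces $d$ by $d^{35/36}$, so there are $O(\log\log n)$ of those. Each phase takes $O(\log\log n)$ rounds and $\tO(n\Phi^3)=\tO(n\Delta^{1/k})$ messages. Since $k\le\log n$, the phases together stay within the claimed bounds.

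When a node joins $R$ its neighbors retire, so they lie in no later set $V_0$ and are not active at the end. Hence nodes that join $R$ at different times are nonadjacent, and $G[R]$ has maximum degree at most $\ell^{396}$. The broadcasts of the last nodes to join $R$ cost $\tO(n)$ messages. After that, every node of $R$ knows which of its ports lead to $R$. The MIS computation takes $O((\log\log n)^6)$ rounds by Theorem~\ref{thm:mis}. It uses only the $\tO(n)$ edges of $G[R]$, and so it sends $\tO(n)$ messages.
\end{proof}

\begin{corollary}
\label{cor:three}
In the same model, a 3-ruling set can be computed whp
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item in $O((\log\log n)^6)$ rounds with $\tO\bigl(n^{1+1/(\log\log n)^5}\bigr)$ messages, or
\item in $O(\log n/\log\log n)$ rounds with $\tO(n)$ messages.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $k=\lceil(\log\log n)^5\rceil$. For (b), take $k=\lceil\log n/\log\log n\rceil$. Then $\Delta^{1/k}\le\log n$, and $f=\Phi=\ell^{44}$ in every phase. By Lemma~\ref{lem:phase}, each of the at most $12k$ phases takes $O(1)$ rounds.
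\end{proof}

\section{A Time--Message Trade-off for 2-Ruling Set}
\label{sec:two}

For 2-ruling sets we alternate the sparsification procedure of \cite{KP,BKP} with \textsc{Cleanup}. Sparsification lowers the degree of $G[U]$. Every so often we stop it and lower the volume of $U$ as well, so that broadcasts remain cheap.

\begin{algorithm}[H]
\caption{\textsc{2-RulingSet}$(G,k)$}
\label{alg:two}
Set $d\leftarrow\Delta$, \ $\Psi\leftarrow\ell^4\Delta^{1/k}$, \ $t\leftarrow\lceil\sqrt{\log\Psi\cdot\log\log n}\,\rceil$, and $g\leftarrow\Psi^{1/t}$. Repeat the following phase.
\begin{enumerate}[itemsep=2pt,leftmargin=2em]
\item For $j=1,\dots,t$: each active node joins $R$ with probability $\min\{1,\ell g^j/d\}$.
\item Compute an MIS of $G[R]$ by Theorem~\ref{thm:mis}. Its nodes join $I$. Set $R\leftarrow\emptyset$.
\item If $d/\Psi\le\ell$, return $I$. Otherwise run $\textsc{Cleanup}(d/\Psi)$ with $U$ as the only batch, and set $d\leftarrow d/\Delta^{1/k}$.
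\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:two}
For every integer $1\le k\le\log n$, Algorithm \textsc{2-RulingSet} whp computes a 2-ruling set in the $KT_0$ \textsc{Congest} model of Section~\ref{sec:model}, using $O(\sqrt{k\log\Delta\log\log n}+k(\log\log n)^6)$ rounds and $\tO(n\Delta^{1/k})$ messages.
\end{theorem}
\begin{proof}
Suppose that $U$ is $d$-sparse at the start of a phase, as it is initially. After iteration $j$ of Step 1, whp $U$ induces degree at most $d/g^j$. Indeed, if the sampling probability is 1 then $U$ becomes empty. Otherwise, whp every node with more than $d/g^j$ active neighbors sees one of them join $R$.

It follows that whp the nodes joining $R$ in iteration $j$ induce degree at most $2(d/g^{j-1})(\ell g^j/d)=2\ell g$. Nodes from different iterations are nonadjacent, so this also bounds the degree of $G[R]$.

If $d/\Psi\le\ell$, the last sampling probability is 1 and no active node remains. Otherwise Lemma~\ref{lem:cleanup} makes $U$ sparse with parameter $d\ell^4/\Psi=d/\Delta^{1/k}$, as required for the next phase. The stopping condition holds in phase $k$ at the latest.

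Only active nodes join $R$ or enter a contest, so $I$ is independent. A node that retires in Step 1 is within distance 2 of the MIS found in Step 2. A node that retires in Step 3 is within distance 2 of $I$. So the output is a 2-ruling set.

We have $\log g\cdot\log\log n\le t$, so by Theorem~\ref{thm:mis} a phase takes $O(t+(\log\log n)^6)$ rounds. Since $t=O(\sqrt{\log\Delta\log\log n/k}+\log\log n)$, the round bound follows. Every node that broadcasts or takes part in an MIS computation was sampled from a $d$-sparse set at rate at most $\ell\Psi/d$. By Observation~\ref{obs:vol}, each such sample has volume $O(n\ell\Psi)$. The queries in \textsc{Cleanup} cost $O(n\ell)$ messages per phase. The number of samples and the number of rounds are polylogarithmic, so the total is $\tO(n\Delta^{1/k})$.
\end{proof}

\section{Conclusion}

We showed that a 3-ruling set of any graph can be computed in $\poly(\log\log n)$ rounds of the \textsc{Congest} model with $n^{1+o(1)}$ messages. Several questions remain. First, can the number of messages be lowered to $\tO(n)$ at this speed, for any constant $\beta$? With that many messages our algorithm takes $O(\log n/\log\log n)$ rounds.

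Second, for constant $k$ our reduction takes only $O((\log\log n)^2)$ rounds, and the exponent 6 comes entirely from the final MIS computation. What is the right exponent for 3-ruling sets?

Finally, our argument uses the third hop both when filtering by colors and when pruning hubs. It therefore does not improve the roughly $\sqrt{\log n}$ rounds known for 2-ruling sets. Is that bound tight?

\appendix
\section{Concentration Bounds}
\label{sec:chernoff}

\begin{theorem}[Chernoff bound; see \cite{DP}]
Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $\mu>0$. If $\mathrm{E}[X]\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathrm{E}[X]\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.
\end{theorem}

\noindent We always apply this with $\mu\ge\ell$, so each application fails with probability at most $e^{-\ell/8}$.

\end{document}
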